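# Independent Learning of Nash Equilibria in Population-Stable Graphon Games with Re-Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Graphon Game with Re-Sampling (GGR-S), $N$ agents control Markov chains that interact through a network drawn afresh at every step. The known learning guarantee for this model needs a block structure, one learner who sets the policy of each block, and enough regularization to make policy updates contract. We remove all three requirements.

We assume Lipschitz rewards and transitions, a population that is stable under fixed policies, reachable states, actions that affect an agent's own state, and a bounded, uniformly connected contact matrix. Each agent sees only its own state, reward and neighbor impact. The agents share a clock and a learning rule, but no messages and no random seed.

For fixed state and action spaces and $N\ge\mathrm{poly}(1/\epsilon)$, they reach an $\epsilon$-Nash equilibrium of the unregularized $N$-player game along one trajectory of $\mathrm{poly}(1/\epsilon)\log^2N/\log(2d)$ steps. Here $d\ge1$ is the order of the number of contacts per step. On dense networks the dependence on $N$ is $\log N$, which is optimal even for a central planner. We also prove that, without shared randomness, $\Omega(\log N/\log(2d))$ steps are needed even to satisfy the average agent. Our bounds count steps of play. The computation is exponential in $\mathrm{poly}(1/\epsilon)$.

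## 1 Introduction

**Motivating Example.** A commuter decides every morning whether to take precautions against a seasonal infection. She meets different people each day, notices how many of them are ill, and feels only her own costs. Nobody tells her which risk group she belongs to or what that group should do. Everyone else is in the same position. *Can a large population find an equilibrium from such private experience alone, and how long does it take?*

Huo et al. (2023) introduced GGR-S to model this situation. Their algorithm finds a regularized mean-field equilibrium, up to error $\epsilon$ plus a finite-population term, from one trajectory of $\tilde O(\epsilon^{-2})$ steps. Three features keep that result from answering the question.

I. *Contraction.* The policy update must contract. This is arranged by strong regularization, which changes the game and excludes multiple equilibria.

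II. *Blocks.* The graphon is a Stochastic Block Model (SBM), and block memberships are known.

III. *Coordination.* One representative learns for each block and passes its policy to the other members.

Huo et al. leave general graphons and decentralized learning open. Other work relaxes parts of this list. Yardim et al. (2023) allow independent learners in a homogeneous population, under contraction. Zhang et al. (2024) learn unknown graphons, with a simulator and under contraction. Huang et al. (2024) avoid contraction by centralized, episodic model elimination. The independent learners of Yongacoglu et al. (2022) reach subjective equilibria. Etesami (2026) obtains decentralized Nash convergence for uncoupled transitions under variational stability.

For static games, Kearns and Mansour (2002) learn equilibria when one scalar summary is broadcast. Goldberg et al. (2016) reach accuracy close to $1/8$ in $O(\log N)$ uncoupled rounds in two-action games with small influences. General games require $2^{\Omega(N)}$ uncoupled rounds (Babichenko and Rubinstein, 2017).

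It is well known that play can carry information (Hart and Mansour, 2010; Boursier and Perchet, 2019). Two obstacles stand in the way of using this in GGR-S. First, no individual can be heard: its effect is of order $1/N$, below the population noise $N^{-1/2}$. Second, averages can be heard only approximately. Equilibria cannot be selected continuously, so agents with slightly different estimates may aim at different equilibria.

Under Assumptions 1–3 below, our contributions are the following.

I. *Equilibria from Averages.* An $\epsilon$-Nash equilibrium can be found from $\mathrm{poly}(1/\epsilon)$ population averages and local measurements, with no labels, blocks or monotonicity (Proposition 2.8).

II. *A Common Coin from Noise.* The population can amplify its own $N^{-1/2}$ fluctuations into a weak common coin, and so agree exactly on those averages (Propositions 3.4 and 3.5).

III. *Independent Learning and Its Limits.* Together these give the single-trajectory guarantee of Theorem 3.6. Theorem 3.7 gives two lower bounds.

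We build on several classical ideas:

- Dobrushin's (1970) contraction method and repeated averaging (DeGroot, 1974);
- halving (Littlestone, 1988) and the potential argument of Frieze and Kannan (1999);
- forecasts chosen as fixed points (Kakade and Foster, 2004) and counting surprises (Kearns and Singh, 2002);
- consensus from a coin (Ben-Or, 1983; Rabin, 1983) and symmetry breaking by majority dynamics (Doerr et al., 2011).

Our second lower bound is related in spirit to Fischer et al. (1985), and to the role of aggregate shocks in Arieli and Young (2016).

## 2 Graphon Game with Re-Sampling

**Notations.** The state space $\mathcal S$ and action space $\mathcal A$ are finite, and $\gamma\in(0,1)$ is the discount factor. Let $\mathcal Z=\{z\in\mathbb R_+^{\mathcal S}:\|z\|_1\le1\}$.

Positive constants $C,c$ depend only on $|\mathcal S|,|\mathcal A|,\gamma$ and the constants in the assumptions. They may change from line to line. The accuracy $\epsilon$ is small in terms of these constants, and $\eta=\epsilon^2$. We write $\mathrm{poly}$ for $\epsilon^{-O(|\mathcal S|+T_{\rm mix})}$ and assume $N\ge\mathrm{poly}$ throughout.

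### 2.1 GGR-S Model

**Definition 2.1 (GGR-S).** At step $t$, agent $i\in[N]$ sees its state $s^i_t$ and chooses $a^i_t$. An undirected graph is then drawn independently of the past, with independent edges $E^{ij}_t\sim\mathrm{Bernoulli}(p_{ij})$ and $p_{ii}=0$. Agent $i$ observes its *neighbor impact*
$$\tilde z^i_t=\sum_j v_jE^{ij}_t\,\delta_{s^j_t}$$
and receives $R_i(s^i_t,a^i_t,\tilde z^i_t)\in[0,1]$. It then moves according to $P_i(\cdot\mid s^i_t,a^i_t,\tilde z^i_t)$, independently of the others.

We allow two choices of nonnegative weights:

- *Degree $d$:* $v_j=1/d$ with $1\le d\le N$. Impacts lie in $\mathbb R_+^{\mathcal S}$.
- *Dense:* $v_j\le\kappa/N$ and $\sum_jv_j\le1$. Impacts lie in $\mathcal Z$, and we set $d=N$.

The *contact matrix* is $q_{ij}=p_{ij}v_j$.

A graphon $W$ with labels $u_i$ gives $p_{ij}=(d/N)W(u_i,u_j)$. The model of Huo et al. is the dense case with $K$ blocks, common $P$ and $R$, and $v_j=1/(KN_k)$ in a block of size $N_k$.

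**Assumption 1 (Lipschitz Model and Stable Population).** For all agents and arguments,
$$\|P_i(\cdot|s,a,z)-P_i(\cdot|s,a,z')\|_1\le p_\mu\|z-z'\|_1,\qquad |R_i(s,a,z)-R_i(s,a,z')|\le r_\mu\|z-z'\|_1,$$
$$\|P_i(\cdot|s,a,z)-P_i(\cdot|s',a',z)\|_1\le2\lambda,$$
and $L:=\lambda+p_\mu<1$.

This follows from Assumptions 1 and 2 of Huo et al. It concerns the motion of the population under *fixed* policies. Since $r_\mu$ is unrestricted, best responses may cycle and equilibria may be many.

**Assumption 2 (Reachability and Control).** The following hold for every agent.

(a) For any fixed sequence of impacts, uniformly random actions lead from any state to any state in exactly $T_{\rm mix}$ steps with probability at least $\delta_{\rm mix}>0$.

(b) When everyone acts uniformly and the population is stationary, there are $s,s',a,a'$ with
$$\mathbb P(s^i_1=s'\mid s^i_0=s,a^i_0=a)-\mathbb P(s^i_1=s'\mid s^i_0=s,a^i_0=a')\ge g>0.$$

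Part (a) plays the role of their reachability assumption. Part (b) is an additional requirement. The agent does not know which $s,s',a,a'$ satisfy it.

**Assumption 3 (Bounded and Connected Network).** There are constants $\kappa,n_0\ge1$ such that, for all $i,j$,
$$q_{ij}\le\kappa/N,\qquad \sum_kq_{ik}\le1,\qquad \big((I+q)^{n_0}\big)_{ij}\ge1/(\kappa N).$$

Every graphon bounded away from zero qualifies, with no continuity requirement. So does a positive SBM with blocks of comparable size.

A profile $\pi$ assigns each agent a stationary policy $\pi_i:\mathcal S\to\Delta(\mathcal A)$. By Lemma 2.3 below, it has a unique invariant law $\nu_\pi$ on $\mathcal S^N$.

**Definition 2.2 ($\epsilon$-Nash Equilibrium).** Start the game from $\nu_\pi$. Let $\mathrm{gap}_i(\pi)$ be the supremum of the gain in expected discounted reward that agent $i$ can obtain by deviating. A deviation may use all current states and the entire past of the system. The profile is an *$\epsilon$-Nash equilibrium* if $\max_i\mathrm{gap}_i(\pi)\le\epsilon$.

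### 2.2 Dynamics of GGR-S

**Lemma 2.3 (Mixing, Fluctuations and Influence).** Suppose Assumptions 1 and 3 hold. Let $f:\mathcal S^N\to\mathbb R$ change by at most $\beta/N$ when one coordinate changes.

(a) The law $\nu_\pi$ is unique. From any start, the law of $s_t$ is within $NL^t$ of it in total variation.

(b) We have $\mathrm{Var}_{\nu_\pi}f\le C\beta^2/N$. The same bound holds after one further step under any other profile.

(c) If play starts from $\nu_\pi$ and a set $U$ of agents deviates arbitrarily, then $|\mathbb Ef(s_t)-\nu_\pi f|\le C\beta|U|/N$ for all $t$.

*Proof:* Appendix A.1.

Let $x_i(\pi)$ be the $i$-th marginal of $\nu_\pi$, and let $z_i(\pi)=\sum_jq_{ij}x_j(\pi)$. Let $\mathcal M$ be the set of single-agent MDPs $m=(P,R)$ with rewards in $[0,1]$, under the distance
$$\|m-m'\|=\max_{s,a}\big(\|P(\cdot|s,a)-P'(\cdot|s,a)\|_1+|R(s,a)-R'(s,a)|\big).$$
Let $\mathcal P$ be the compact class of maps $\mathcal Z\to\mathcal M$ that obey the inequalities of Assumption 1.

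Writing $Q_m^*$ for the optimal action-value function, define the smoothed best response
$$B(m)(\cdot|s)=(1-\epsilon)\,\mathrm{softmax}\big(Q_m^*(s,\cdot)/\epsilon\big)+\epsilon/|\mathcal A|.$$
It is $(C/\epsilon)$-Lipschitz in $m$.

**Lemma 2.4 (Effective Model).** Under Assumptions 1–3, there are maps $\Phi_i\in\mathcal P$ such that $M_i(\pi):=\Phi_i(z_i(\pi))$ has the following properties.

(a) The law $x_i(\pi)$ is invariant for $\pi_i$ in $M_i(\pi)$, up to $\ell_1$ error $C/\sqrt N$.

(b) If $\pi_i=B(b)$, then $\mathrm{gap}_i(\pi)\le C(\epsilon+\|b-M_i(\pi)\|)$.

(c) Suppose all action probabilities are at least $\epsilon/|\mathcal A|$. After $\mathrm{poly}\cdot\log N$ steps of $\pi$ from any start, agent $i$ can compute $\hat z_i\in\mathcal Z$ and $\hat m_i\in\mathcal M$ from its own observations. They are within $\eta$ of $z_i(\pi)$ and $M_i(\pi)$ with probability at least $1-N^{-3}$.

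*Proof:* Appendix A.2.

### 2.3 Solution with Population Oracles

We first solve the game with three oracles. Section 3 implements them through play.

Let $o_i=\sum_jq_{ij}$. The $i$-th row sum of $(I+q)^{n_0}$ lies between $1+(N-1)/(\kappa N)$ and $1+2^{n_0}o_i$, so $o_i\ge c$. The stochastic matrix
$$\bar q=I-\tfrac12\mathrm{diag}(o)+\tfrac12q$$
dominates $(I+q)/2$. Hence all entries of $\bar q^{\,n_0}$ are at least $c/N$. Its invariant law $\omega$ satisfies $\omega_jo_j=\sum_i\omega_iq_{ij}$, and therefore
$$c/N\le\omega_j\le C/N.\tag{1}$$

**Definition 2.5 (Oracles).**

- $\mathsf{Product}$: each agent supplies $y_i\in[-1,1]$ and learns $(qy)_i$ to a prescribed accuracy.
- $\mathsf{Poll}$: each agent supplies $y_i\in[0,1]$. All receive *the same* number in $[0,1]$, within a prescribed accuracy of $\sum_j\omega_jy_j$.
- $\mathsf{Deploy}$: the agents play a profile and obtain the estimates of Lemma 2.4(c).

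Finding a fixed point of an arbitrary map takes exponentially many evaluations in the dimension. A population average of simple maps is easier, because a small virtual sample of agents reproduces it.

**Lemma 2.6 (Fixed Points from Polls).** Let $\mathcal G$ be a commonly known finite set of self-maps of $[0,1]^D$ that are $H$-Lipschitz in the sup norm, with $H\ge2$. Suppose agent $j$ holds a self-map $F_j$ uniformly within $\xi$ of a member of $\mathcal G$. Put $F=\sum_j\omega_jF_j$. The agents can find a common $\alpha$ with $\|F(\alpha)-\alpha\|_\infty\le6\xi$. They use polls of accuracy $\xi$, in a number polynomial in $D$, $1/\xi$, $\log H$ and $\log|\mathcal G|$.

*Proof:* Appendix B.1.

**Lemma 2.7 (Consistent Forecasts).** Suppose Assumption 3 holds and agent $i$ holds a $(C/\epsilon)$-Lipschitz map $X_i:\mathcal Z\to\Delta(\mathcal S)$. With $\mathrm{poly}$ products and polls of accuracy $\eta^3$, each agent obtains $f_i\in\mathcal Z$ such that
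$$\sum_i\omega_i\Big\|f_i-\sum_jq_{ij}X_j(f_j)\Big\|_1\le C\eta.$$

*Proof:* Appendix B.2.

Let $H_0=p_\mu+r_\mu$.

> **Algorithm 1 (Forecast, Deploy, Revise).** Each agent keeps a private list of pairs $(\hat z,\hat m)$, initially empty.
>
> 1. From a fixed finite $\eta$-net of $\mathcal P$, agent $i$ picks $\hat\Phi_i$ with $\|\hat\Phi_i(\hat z)-\hat m\|\le(H_0+2)\eta$ for every pair on its list. Let $X_i(f)$ be the invariant law of $B(\hat\Phi_i(f))$ in the MDP $\hat\Phi_i(f)$.
> 2. Obtain $f_i$ from Lemma 2.7. Set $b_i=\hat\Phi_i(f_i)$ and $\pi_i=B(b_i)$.
> 3. Deploy $\pi$. Agent $i$ is *surprised* if $\hat z_i$ is farther than $\eta$ from every impact on its list. A surprised agent appends $(\hat z_i,\hat m_i)$.
> 4. Poll the indicators of surprise to accuracy $\eta$. If the result exceeds $2\eta$, return to step 1.
> 5. If $\|b_i-\hat m_i\|>\epsilon$, replace $b_i$ by $\hat m_i$. Output $B(b_i)$.

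**Proposition 2.8 (Convergence with Oracles).** Under Assumptions 1–3 and with accurate oracles, Algorithm 1 stops after $\mathrm{poly}$ oracle calls and outputs a $C\epsilon$-Nash equilibrium.

*Proof:* Appendix B.3.

## 3 Independent Learning in GGR-S

A learning rule is *independent* if each agent's actions and output depend only on the time, its private randomness, and its own states, actions, rewards and impacts. The rule may depend on $\epsilon,N,d$ and the constants. It may not depend on $p_{ij}$, $P_i$ or $R_i$.

**Notations.** Let $\Lambda=\lceil\log N/\log(2d)\rceil$. Let $\mathrm{clip}$ denote truncation to $[-1,1]$.

### 3.1 Averaging through Play

In a set-up phase, everyone acts uniformly. Agent $j$ estimates the stationary frequencies $\varphi_j(s,a,s')$ of its own transitions to accuracy $\eta^4$, as in Appendix A.2. It chooses $(s_j^\circ,a_j^+,a_j^-,s_j^*)$ to maximize its estimate $\hat g_j$ of
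$$g_j=\varphi_j(s_j^\circ,a_j^+,s_j^*)-\varphi_j(s_j^\circ,a_j^-,s_j^*).$$
Under uniform play every state has stationary mass at least $\delta_{\rm mix}/2$ (Appendix A.2). When the estimates are accurate, Assumption 2(b) therefore gives
$$g_j,\hat g_j\ge g_0:=g\delta_{\rm mix}/(8|\mathcal A|).$$
Sections 3.1 and 3.2 are conditional on this accuracy, and Assumptions 1–3 remain in force.

**Definition 3.1 (Pulse).** A pulse with input $y\in[-1,1]^N$ performs three operations for each $s\in\mathcal S$ in turn.

1. Everyone acts uniformly for $\tau=O(\log N)$ steps, where $NL^\tau\le N^{-4}$, and discards what it observes.
2. For one step, each agent $j$ with $s_j^*=s$ that is in state $s_j^\circ$ plays $a_j^\pm$ with probability $(1\pm y_j)/|\mathcal A|$. All other action probabilities stay uniform.
3. At the next step, each agent records coordinate $s$ of its impact.

The output $O_i(y)$ is the sum of the $|\mathcal S|$ records of agent $i$.

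**Lemma 3.2 (Products and Approximate Averages).** With $\mathrm{poly}\cdot\Lambda$ pulses, every agent $i$ learns both $(qy)_i$ and $\sum_j\omega_jy_j$ to accuracy $\eta^3/2$, except with total probability $N^{-2}$.

*Proof:* Appendix C.1.

This does not yet implement $\mathsf{Poll}$, because different agents obtain different numbers.

### 3.2 Exact Agreement without Shared Randomness

Let $c_0>0$ be a constant lower bound for all the sums $\sum_jq_{ij}g_j$. Put $J=\lceil(32/c_0)^2\rceil$ and $G=\sqrt J\,d^{1/8}/4$.

**Definition 3.3 (Coin).** Each agent draws a private fair sign $y_i$. The population then performs $4\Lambda+1$ stages. A stage consists of $J$ pulses with input $y$ and $J$ pulses with input $-y$, followed by the update
$$y_i\leftarrow\mathrm{clip}\Big(\frac G{2J}\sum_{l=1}^J\big[O_i^{(l)}(y)-O_i^{(l)}(-y)\big]\Big).$$
Finally each agent estimates $\sum_j\omega_jy_j$ by Lemma 3.2 and outputs the sign of its estimate.

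**Proposition 3.4 (Weak Common Coin).** There is a constant $p_0>0$, independent of $N$, $d$ and $\epsilon$, with the following property. Given any past, each of the two signs is output by all agents with probability at least $p_0$.

*Proof:* Appendix C.2.

**Proposition 3.5 (Polls through Play).** For $\delta\in(0,1/2)$, a poll of accuracy $\eta^3$ can be implemented with $\mathrm{poly}\cdot\Lambda\log(1/\delta)$ pulses. It fails with probability at most $\delta+\mathrm{poly}\cdot\log(1/\delta)/N^2$.

*Proof:* Appendix C.3.

### 3.3 Sample-Based Learning with Independent Agents

**Theorem 3.6 (Independent Learning).** Suppose Assumptions 1–3 hold. There are a constant $\epsilon_0>0$ and an exponent $C_*=O(|\mathcal S|+T_{\rm mix})$ such that the following holds for $\epsilon\le\epsilon_0$ and $N\ge\epsilon^{-C_*}$. An independent learning rule, started from any states, stops after at most
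$$\epsilon^{-C_*}\,\log N\,\Big\lceil\frac{\log N}{\log(2d)}\Big\rceil$$
steps of a single trajectory. With probability at least $1-\epsilon$, its output is an $\epsilon$-Nash equilibrium of the $N$-player game.

*Proof:* Appendix C.4.

**Theorem 3.7 (Lower Bounds).** The following hold for large $N$, for games with two states and two actions that satisfy Assumptions 1–3 with absolute constants.

(a) Fix any $d$ and any $T\le\frac12\log N$. For every $T$-step rule, even a centralized one, there are agent-specific transition kernels for which the output satisfies $\max_i\mathrm{gap}_i\ge\gamma/16$ with probability $1-o(1)$.

(b) Let $T\le\log N/(10\log(2d))$. There are known $P,R$, common to all agents, such that every independent $T$-step rule has
$$\mathbb E\Big[\frac1N\sum_i\mathrm{gap}_i\Big]\ge10^{-3}$$
for some constant graphon $W\equiv w\in[1/5,1]$.

*Proof:* Appendix D.

Part (a) shows that Theorem 3.6 has the optimal dependence on $N$ whenever $d\ge N^{\Omega(1)}$. This includes the setting of Huo et al. Part (b) shows that a cost of order $\Lambda$ remains even when the agents know their own model and only the average gap matters.

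## 4 Discussion

Independent agents can learn an equilibrium of a population-stable, connected GGR-S from one trajectory. They need no monotonicity or contraction of best responses, and one contact per step is enough.

The result has limits. The exponent of $1/\epsilon$ grows with $|\mathcal S|$, so the rate of Huo et al. is better where their hypotheses hold. The agents search sets of size $\exp(\mathrm{poly})$. Efficient computation is not expected in general, since stationary mean-field games with growing state spaces are PPAD-complete (Yardim et al., 2024). We also assume that the agents follow the rule while they learn.

Three questions remain open. The first is whether bounded degree requires $\log N$ steps or $\log^2N$. The second is whether Assumption 2(b) and connectivity can be dropped. The third is what independent agents can learn when the population itself is unstable.

## Appendix A: Analysis of GGR-S Dynamics

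### A.1 Proof of Lemma 2.3

Let $T$ be the transition operator of $\pi$. Let $\mathrm{osc}_k(f)$ be the largest change of $f$ caused by changing coordinate $k$.

Take two state profiles that differ only at $k$, and use the same graph for both. Given the graph, next states are independent across agents. The two laws for agent $k$ are within $\lambda$ in total variation. For $j\ne k$ they are within $p_\mu v_kE^{jk}$. Coupling the coordinates and averaging over the graph gives
$$\mathrm{osc}_k(Tf)\le\lambda\,\mathrm{osc}_k(f)+p_\mu\sum_j\mathrm{osc}_j(f)\,q_{jk}.$$
By induction,
$$\sum_k\mathrm{osc}_k(T^tf)\le L^t\sum_k\mathrm{osc}_k(f),\qquad \mathrm{osc}_k(T^tf)\le\kappa\beta L^t/N.\tag{2}$$
The first bound holds for every function $f$. Applied to indicators, it proves (a).

For (b), suppose a function of the graph changes by at most $\beta(v_j+v_k)/N$ when edge $jk$ is flipped. Since $v_k\le1$, the Efron–Stein inequality bounds its variance by
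$$\frac{\beta^2}{N^2}\sum_{j<k}p_{jk}(v_j+v_k)^2\le\frac{2\beta^2}{N^2}\sum_{j,k}q_{jk}\le\frac{2\beta^2}N.\tag{3}$$
Given $s_0$ and the graph, $f(s_1)$ has variance at most $\beta^2/N$. Its conditional mean satisfies the hypothesis of (3). Hence $\mathrm{Var}(f(s_1)\mid s_0)\le3\beta^2/N$ under any profile. By (2),
$$\mathrm{Var}_{\nu_\pi}f=\sum_{t\ge0}\mathbb E\,\mathrm{Var}\big(T^tf(s_1)\mid s_0\big)\le C\beta^2/N.$$
One more use of (2) and the law of total variance handles the extra step.

For (c), write
$$\mathbb Ef(s_t)-\nu_\pi f=\sum_{u<t}\mathbb E\big[T^{t-u-1}f(s_{u+1})-T^{t-u}f(s_u)\big].$$
In one step, the deviation changes only the next states of agents in $U$. So term $u$ has absolute value at most $\sum_{k\in U}\mathrm{osc}_k(T^{t-u-1}f)$. Summing with (2) gives the claim. ∎

Letting $t\to\infty$ in (c) shows that, if $\pi$ and $\pi'$ differ only on $U$, then
$$\max_i\|z_i(\pi)-z_i(\pi')\|_1\le C|U|/N.\tag{4}$$

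### A.2 Proof of Lemma 2.4

*Poisson comparison.* Let $\Pi(z)$ have independent coordinates $\mathrm{Poisson}(dz(s))/d$. The monotone coupling gives $\mathbb E\|\Pi(z)-\Pi(z')\|_1=\|z-z'\|_1$.

Fix the state profile and put $\zeta_i=\sum_jq_{ij}\delta_{s^j}$. There is a coupling with
$$\mathbb E\|\tilde z^i-\Pi(\zeta_i)\|_1\le C/\sqrt N.\tag{5}$$
In the dense case, both vectors have mean $\zeta_i$ and coordinate variances at most $C/N$.

In the degree-$d$ case, couple $E^{ij}$ with $Y\sim\mathrm{Poisson}(p_{ij})$ so that $E^{ij}=1$ whenever $Y\ge1$. Then $E^{ij}-Y$ has mean zero and second moment $p_{ij}^2$. Each coordinate of the difference in (5) therefore has second moment at most $\sum_jq_{ij}^2\le\kappa/N$.

*The effective model.* Let $\Phi_i(z)=(P_i,R_i)(\cdot,\cdot,z)$ in the dense case. In the degree-$d$ case, let $\Phi_i(z)=\mathbb E(P_i,R_i)(\cdot,\cdot,\Pi(z))$. In both cases $\Phi_i\in\mathcal P$.

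Given the past and agent $i$'s action, its expected reward and next-state law are within $C\Delta_t$ of those in $M_i(\pi)$, where
$$\Delta_t=\|\zeta_i(s_t)-z_i(\pi)\|_1+N^{-1/2}.$$
By Lemma 2.3(b), $\mathbb E\Delta_t\le C/\sqrt N$ under $\nu_\pi$. This proves (a). By Lemma 2.3(c), the same bound holds when agent $i$ deviates.

*Part (b).* Let $V^*$ and $V^{\pi_i}$ be the value functions in $M_i(\pi)$. Under any deviation,
$$\mathbb E\big[r^i_t+\gamma V^*(s^i_{t+1})-V^*(s^i_t)\big]\le C/\sqrt N.$$
Under $\pi$, the same expression with $V^{\pi_i}$ is at least $-C/\sqrt N$. Discounted summation gives
$$\mathrm{gap}_i(\pi)\le\|V^*-V^{\pi_i}\|_\infty+C/\sqrt N.$$
In the MDP $b$, the policy $B(b)$ loses at most $\epsilon\log|\mathcal A|+\epsilon/(1-\gamma)$ against $\max_aQ_b^*$ at each state. It is therefore $C\epsilon$-optimal. The value of every policy is $C$-Lipschitz in the MDP, which proves (b).

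*Part (c).* Let $Y_t$ be a coordinate of $\tilde z^i_t$, the indicator of a transition $(s,a,s')$ of agent $i$, or its reward times the indicator of $(s,a)$. Then $\mathbb EY_t^2\le C$. The function $\mathbb E[Y_t\mid s_t]$ has $\sum_k\mathrm{osc}_k\le C$.

By (2), given the history up to $s_t$, the mean of $Y_{t+u}$ is within $CL^u$ of its stationary value. An average over $\ell$ steps thus has mean square error at most $C/\ell$, from any start. Take the median of $C\log N$ consecutive averages of length $C/\xi^2$. Its error is at most $\xi$, except with probability $N^{-4}$.

The state kernel of $\pi_i$ in $M_i(\pi)$ dominates $\epsilon$ times that of uniform play. By Assumption 2(a), its invariant law has entries at least $\epsilon^{T_{\rm mix}}\delta_{\rm mix}$. For uniform play they are at least $\delta_{\rm mix}$. The kernel contracts by $\lambda$, so by (a) the law $x_i(\pi)$ satisfies the same bounds up to a factor $2$.

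Every pair $(s,a)$ therefore has stationary frequency at least $c\epsilon^{T_{\rm mix}+1}$. Take $\xi=c\eta\epsilon^{T_{\rm mix}+1}$, form ratios of the estimated frequencies, and project onto $\mathcal M$ and $\mathcal Z$. The bias $C\epsilon^{-T_{\rm mix}-1}/\sqrt N$ is negligible because $N\ge\mathrm{poly}$. ∎

## Appendix B: Solution with Population Oracles

### B.1 Proof of Lemma 2.6

Let $\Gamma$ be a grid in $[0,1]^D$ of mesh $\xi/(H+1)$, and let $n=\lceil\xi^{-2}\log(2D|\Gamma|)\rceil$. Identify each tuple in $\mathcal G^n$ with the average of its entries.

Sample $n$ agents from $\omega$ and replace their maps by approximants in $\mathcal G$. By Hoeffding's inequality and a union bound, some tuple $F^*$ is within $2\xi$ of $F$ on all of $\Gamma$. This sample is used only in the proof.

All agents maintain the same set $\mathcal V$, initially $\mathcal G^n$. Its mean $\bar F$ is $H$-Lipschitz. By Brouwer's theorem, some $\alpha\in\Gamma$ satisfies $\|\bar F(\alpha)-\alpha\|_\infty\le\xi$. The agents take the first such point and poll the $D$ coordinates of $F(\alpha)$, obtaining $\hat F$.

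If $\|\hat F-\alpha\|_\infty\le5\xi$, they stop, and the conclusion holds.

Otherwise $\bar F(\alpha)$ differs from $\hat F$ by more than $4\xi$ in some coordinate. All values lie in $[0,1]$, so at least a fraction $\xi$ of $\mathcal V$ differs from $\hat F$ by more than $3\xi$ there. The agents delete these tuples. The tuple $F^*$ is never deleted, so there are at most $n\log|\mathcal G|/\xi$ deletion rounds. ∎

### B.2 Proof of Lemma 2.7

Write $\langle u,y\rangle=\sum_j\omega_ju_jy_j$. After $k$ corrections, agent $i$ stores numbers $u_i^l\in[0,1]$ and $e_i^l\in\{\pm\eta\}$ for $l\le k$. Together they define the operator
$$\hat qy=\sum_{l\le k}e^l\langle u^l,y\rangle.$$
We show by induction that $k\le C/\eta^2$.

For $\alpha\in[0,1]^{k\times\mathcal S}$, put $\tilde f_i(\alpha)=\sum_le_i^l\alpha_{l,\cdot}$. Let $f_i(\alpha)$ be its Euclidean projection onto $\mathcal Z$, and define
$$F_i(\alpha)_{l,s}=u_i^l\,X_i(f_i(\alpha))(s).$$
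These maps are $C/(\epsilon\eta)$-Lipschitz.

Let $\xi=\eta^3$. The $(C/\epsilon)$-Lipschitz maps $\mathcal Z\to\Delta(\mathcal S)$ have a $(\xi/2)$-net of log-size at most $(C/(\epsilon\xi))^{|\mathcal S|}\log(1/\xi)$. Discretizing the $u_i^l$ and listing all signs then gives a class $\mathcal G$ with $\log|\mathcal G|\le\mathrm{poly}$.

Apply Lemma 2.6 to obtain $\alpha$, and put $x_i=X_i(f_i(\alpha))$. Write $x(s)=(x_j(s))_j$. For all $i$ and $s$,
$$|\tilde f_i(s)-(\hat qx(s))_i|\le6\xi k\eta\le\eta/4.$$
Agent $i$ estimates $(qx(s))_i$ to accuracy $\eta/4$ and subtracts $\tilde f_i(s)$. The resulting residual $\varrho_i(s)$ is within $\eta/2$ of $((q-\hat q)x(s))_i$. For each $s$, the agents poll $\min(1,|\varrho_i(s)|)$ to accuracy $\eta/2$.

*If every result is at most $2\eta$, they stop.* Then, for every $s$,
$$\sum_i\omega_i\min\big(1,|\tilde f_i(s)-(qx(s))_i|\big)\le3\eta.$$
The vector $\sum_jq_{ij}x_j$ lies in the bounded convex set $\mathcal Z$, and projection is nonexpansive. This gives the claim.

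*Otherwise they make a correction.* Take the first $s$ whose result exceeds $2\eta$. Append $u=x(s)$ and $e=\eta\,\mathrm{sign}\,\varrho(s)$. Then
$$\langle e,(q-\hat q)u\rangle\ge\eta(3\eta/2-\eta/2)=\eta^2.$$
Consider the potential
$$\sum_{i,j}\omega_i\omega_j\Big(\frac{q_{ij}}{\omega_j}-\sum_le_i^lu_j^l\Big)^2.$$
The correction decreases it by
$$2\langle e,(q-\hat q)u\rangle-\langle e,e\rangle\langle u,u\rangle\ge\eta^2.$$
By (1), its initial value is at most $C$. Hence there are at most $C/\eta^2$ corrections. ∎

### B.3 Proof of Proposition 2.8

*Termination.* The true map $\Phi_i$ fits every stored pair within $(H_0+1)\eta$, so step 1 is feasible. The impacts on a list are $\eta$-separated, so each agent is surprised at most $(C/\eta)^{|\mathcal S|}$ times. Every return to step 1 requires surprised agents of $\omega$-mass at least $\eta$. There are thus at most $(C/\eta)^{|\mathcal S|+1}$ iterations.

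*Accuracy in the last iteration.* Write $x_j=x_j(\pi)$, $z_j=z_j(\pi)$ and $\hat x_j=X_j(f_j)$. Define
$$\chi_j=\|\hat\Phi_j(z_j)-\Phi_j(z_j)\|,\qquad\beta_j=\|f_j-(q\hat x)_j\|_1,\qquad\Delta=\max_i\|z_i-(q\hat x)_i\|_1.$$
If agent $j$ is not surprised, then $z_j$ is within $2\eta$ of a stored impact, and so $\chi_j\le C\eta$. The surprised agents have mass at most $3\eta$. With Lemma 2.7, this gives
$$\sum_j\omega_j(\chi_j+\beta_j)\le C\eta.$$

The law $\hat x_j$ is invariant for $\pi_j$ in $\hat\Phi_j(f_j)$. By Lemma 2.4(a), $x_j$ is invariant for $\pi_j$ in $\hat\Phi_j(z_j)$, up to error $\chi_j+C/\sqrt N$. Since $\hat\Phi_j\in\mathcal P$,
$$(1-\lambda)\|x_j-\hat x_j\|_1\le p_\mu(\Delta+\beta_j)+\chi_j+C/\sqrt N.$$
Multiply by $q_{ij}$ and sum over $j$, using $q_{ij}\le C\omega_j$ and $\sum_jq_{ij}\le1$. We get $(1-\lambda)\Delta\le p_\mu\Delta+C\eta$, so $\Delta\le C\eta$. It follows that
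$$\sum_j\omega_j\|b_j-M_j(\pi)\|\le C\eta.$$

*The final step.* By Markov's inequality and (1), at most a fraction $C\eta/\epsilon=C\epsilon$ of the agents change policy in step 5. After that step, every agent has $\|b_i-M_i(\pi)\|\le\epsilon+\eta$. By (4), the policy changes move every $M_i$ by at most $C\epsilon$. Lemma 2.4(b) now bounds every gap by $C\epsilon$. ∎

## Appendix C: Independent Learning in GGR-S

By Lemma 2.3(a), the state profile at the end of a waiting period can be coupled with a fresh draw from the invariant law of uniform play. This draw is independent of everything before the wait. The coupling fails with probability at most $N^{-4}$ per wait. We analyze the process with fresh draws and add these failure probabilities at the end.

### C.1 Proof of Lemma 3.2

Put $h_i(y)=\sum_jq_{ij}g_jy_j$. Consider the part of a pulse devoted to $s$. If $s_j^*=s$, the tilt raises the probability that agent $j$ moves to $s$ by exactly $g_jy_j$. Otherwise that probability is unchanged. Summing over $s$ gives
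$$\mathbb EO_i(y)=o_i+h_i(y).$$
Given the state profile, a record has variance at most $\max_jv_j\le\kappa/d$. By Lemma 2.3(b), its conditional mean has variance at most $C/N$. So $(O_i(y)-O_i(-y))/2$ has mean $h_i(y)$ and variance at most $C/d$.

An average of $C/\xi^2$ such differences errs by more than $\xi$ with probability at most $1/(8d)$. The median of $k=8\Lambda$ such averages errs with probability at most
$$2^k(8d)^{-k/2}=(2d)^{-k/2}\le N^{-4}.$$
Take $\xi=\eta^4$, use the inputs $g_0y_j/\hat g_j$, and divide the result by $g_0$. This gives $(qy)_i$ to accuracy $C\eta^4$.

Applying this to $y$ and to the all-ones vector gives $(\bar qy)_i$ to accuracy $C\eta^4$. Iterate $C\log(1/\eta)$ times, clipping after each iteration. Errors add because $\bar q$ is stochastic. The exact iterates converge geometrically in the sup norm to $\sum_j\omega_jy_j$, because $\bar q^{\,n_0}\ge c/N$ entrywise. The final error is at most $\eta^3/2$. A union bound completes the proof. ∎

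### C.2 Proof of Proposition 3.4

We treat the sign $+$. The argument for $-$ is the same.

*Step 1: the ideal response.* For $|h|\le o_i$, let $Y^\pm\sim\mathrm{Poisson}(Jd(o_i\pm h))$ be independent, and define
$$\rho_i(h)=\mathbb E\,\mathrm{clip}\Big(\frac{G(Y^+-Y^-)}{2Jd}\Big).$$
This function is odd. By monotone coupling it is nondecreasing and $G$-Lipschitz. Put $a_*=1/(4G)$, and note that $a_*\le c_0\le o_i$. We claim that
$$\rho_i(h)\ge Gh/2\qquad\text{for }0\le h\le a_*.\tag{6}$$

Split off from $Y^+$ an independent Poisson variable of mean $2Jdh$. The argument of $\mathrm{clip}$ becomes $Z+V$, with $Z$ and $V$ independent and the following properties:

- $Z$ is symmetric, with $\mathrm{Var}\,Z\le G^2/(2Jd)\le1/32$.
- $V\ge0$, with $\mathbb EV=Gh\le1/4$ and $\mathrm{Var}\,V\le Gh/8$.

Thus $\mathbb E\,\mathrm{clip}(Z)=0$ and $\mathbb P(|Z|\le1/2)\ge7/8$. Using $\min(V,1/2)\ge V-V^2/2$, we obtain
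$$\rho_i(h)\ge\tfrac78\,\mathbb E\min(V,\tfrac12)\ge\tfrac78\cdot\tfrac{13}{16}\,Gh.$$
This proves (6).

*Step 2: one stage follows the ideal response.* Let a stage map $y$ to $y'$. For any fixed weights $0\le w_j\le C/N$, we claim that
$$\mathbb E\Big|\sum_jw_j\big(y_j'-\rho_j(h_j(y))\big)\Big|\le CG/\sqrt N.\tag{7}$$

Condition on the state profiles at the $2J|\mathcal S|$ recording times. The graphs drawn at those times are independent of each other and of these profiles. By (3), the conditional variance of $\sum_jw_jy_j'$ is at most $CG^2/N$.

To compute the conditional mean of $y_j'$, replace each record by its Poisson counterpart from (5). Then replace each Poisson parameter by its unconditional mean. By (5) and Lemma 2.3(b), the expected cost is at most $CG/\sqrt N$. After both replacements, the mean is exactly $\rho_j(h_j(y))$. This proves (7).

*Step 3: a bias grows.* Fix a constant $\theta>0$ with $\theta\le c_0/(4\kappa)$ and $\theta N\max_j\omega_j\le1/4$. Call $y$ *$a$-biased* if
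$$\frac1N\sum_i(a-h_i(y))_+\le\theta a.$$
Suppose $y$ is $a$-biased with $a\le a_*$. By Step 1,
$$\rho_j(h_j(y))\ge Ga/2-G(a-h_j(y))_+.\tag{8}$$
Hence, for every $i$,
$$\sum_jq_{ij}g_j\rho_j(h_j(y))\ge c_0Ga/2-\kappa G\theta a\ge c_0Ga/4.$$
Let $a'=\min(a_*,c_0Ga/4)$. By (7) and Markov's inequality, $y'$ fails to be $a'$-biased with probability at most
$$\frac{CG}{a'\sqrt N}\le\frac C{a\sqrt N}+\frac{CG^2}{\sqrt N}.$$

Start from $a_0=K_0/\sqrt N$, where $K_0$ is a large constant. Since $G\le CN^{1/8}$, we have $a_0\le a_*$ for large $N$. Since $c_0G/4\ge2d^{1/8}$, the level reaches $a_*$ within $4\Lambda$ stages and then stays there.

Until then the level at least doubles at each stage. So the failure probabilities over $4\Lambda$ stages sum to at most
$$C/K_0+C\Lambda N^{-1/4}\le1/4.$$

Now suppose the input to the last stage is $a_*$-biased. By (8), $\sum_j\omega_j\rho_j(h_j(y))\ge1/16$. By (7), $\sum_j\omega_jy_j'\ge1/32$ except with probability $CG/\sqrt N$. By Lemma 3.2, all agents then output $+$.

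Thus an $a_0$-biased start gives a unanimous $+$ with probability at least $1/2$.

*Step 4: private signs supply the first bias.* Let $K_1=K_0/c_0$. Let $\mathbb Q$ be the law of independent signs with mean $K_1/\sqrt N$. Under $\mathbb Q$, each $h_i(y)$ has mean at least $a_0$ and variance at most $\kappa/N$.

Let $\mathcal E$ be the event that $y$ is $a_0$-biased. For large $K_0$,
$$\mathbb Q(\mathcal E)\ge1-\sqrt\kappa/(\theta K_0)\ge1/2.$$
For the fair law $\mathbb P$, the Cauchy–Schwarz inequality gives
$$\mathbb Q(\mathcal E)^2\le\mathbb P(\mathcal E)\,\mathbb E_{\mathbb P}\Big(\frac{d\mathbb Q}{d\mathbb P}\Big)^2=\mathbb P(\mathcal E)\Big(1+\frac{K_1^2}N\Big)^N.$$
So $\mathbb P(\mathcal E)\ge e^{-K_1^2}/4$. Allowing for the coupling errors, we may take $p_0=e^{-K_1^2}/10$. ∎

### C.3 Proof of Proposition 3.5

*Agreement on a bit.* Suppose each agent holds a sign. In one round, the agents estimate the $\omega$-average of their signs to accuracy $1/4$ and then run the coin. An agent adopts $+$ if its estimate is at least $1/2$, and $-$ if its estimate is at most $-1/2$. Otherwise it adopts its coin output.

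Accurate estimates differ by at most $1/2$, so they cannot force both signs. With probability at least $p_0$, the coin is unanimous and matches the forced sign, if there is one. All agents then agree. A unanimous sign is preserved by every later round.

After $n$ rounds, the agents therefore hold one common sign, which was the input of at least one agent. This fails with probability at most $(1-p_0)^n+n/N^2$.

*Agreement on a number.* Let $\mu=\sum_j\omega_jy_j$. Each agent first estimates $\mu$ to accuracy $\eta^3/2$. The agents then bisect $[0,1]$. At each midpoint, every agent compares its estimate with the midpoint, and the agreed sign selects a half.

Each decision matches some agent's comparison. So $\mu$ stays within $\eta^3/2$ of the common interval. After $\lceil\log_2\eta^{-3}\rceil$ bisections, its midpoint is within $\eta^3$ of $\mu$. Taking $n=C\log(1/(\epsilon\delta))$ proves the claim. ∎

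### C.4 Proof of Theorem 3.6

Run the set-up phase and then Algorithm 1. Implement $\mathsf{Deploy}$ by Lemma 2.4(c), $\mathsf{Product}$ by Lemma 3.2, and $\mathsf{Poll}$ by Proposition 3.5.

Each call has a predetermined length, and every decision about which call comes next depends only on poll results. The agents therefore stay in step while the calls succeed. If a call fails, they stop at the deadline with arbitrary policies. The resulting rule is independent.

By Proposition 2.8, there are at most $n_*\le\mathrm{poly}$ calls. Take $\delta=\epsilon/(2n_*)$ in each poll. All other failure events together have probability at most $\mathrm{poly}\cdot\Lambda/N^2\le\epsilon/2$.

A pulse lasts $C\log N$ steps. The set-up phase and each deployment last $\mathrm{poly}\cdot\log N$ steps. The total is $\mathrm{poly}\cdot\Lambda\log N$ steps, and the output is a $C\epsilon$-Nash equilibrium. Replacing $\epsilon$ by $\epsilon/C$ proves the theorem. ∎

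## Appendix D: Lower Bounds

In both parts, $\mathcal S=\mathcal A=\{0,1\}$ and all agents start in state $0$.

### D.1 Proof of Theorem 3.7(a)

Take $W\equiv1$, and give each agent an independent fair hidden bit $\vartheta_i$. Its next state is $1$ with probability $3/4$ if it plays $\vartheta_i$, and with probability $1/4$ otherwise. Its reward is its state.

Fix any stationary policy. For one value of $\vartheta_i$, it plays the wrong action in state $0$ with probability at least $1/2$. State $0$ has stationary mass at least $1/4$, and a wrong action costs $\gamma/2$. For that value of $\vartheta_i$, the gap is at least $\gamma/16$.

Given the entire $T$-step history, the hidden bits remain independent. Each has likelihood ratio between $3^{-T}$ and $3^T$. So all gaps are below $\gamma/16$ with probability at most
$$\Big(1-\frac1{1+3^T}\Big)^N.$$
This tends to zero for $T\le\frac12\log N$. By averaging, some fixed choice of bits satisfies the same bound. ∎

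### D.2 Proof of Theorem 3.7(b)

*The game.* Let $p_{ij}=wd/N$ and $v_j=1/d$. The next state equals the action with probability $3/4$. Put $\sigma=d(1-e^{-1/d})\in[1-1/e,1]$ and
$$R(s,1,z)=1-e^{-z(1)},\qquad R(s,0,z)=1-e^{-\sigma/5}.$$

For the output profile, let $y_j$ be agent $j$'s stationary probability of action $1$, and let $\bar y$ be the average of the $y_j$. Stationary states are independent across agents. Agent $j$ is in state $1$ with probability $x_j=1/4+y_j/2$. Hence
$$\mathbb Ee^{-\tilde z^i(1)}=\prod_{j\ne i}(1-\sigma wx_j/N).$$
Up to $O(1/N)$, every agent's advantage from action $1$ is therefore
$$A(w,\bar y)=e^{-\sigma/5}-e^{-\sigma u},\qquad u=w(1/4+\bar y/2).$$
This has the sign of $u-1/5$, and $|A|\ge|u-1/5|/6$.

An agent can switch to the better action without affecting the other agents' states. So the average gap is at least $\Psi(w,\bar y)-O(1/N)$, where
$$\Psi(w,\bar y)=(1-\bar y)A_++\bar yA_-.$$

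*The output is nearly deterministic.* Regard $\bar y$ as a function of independent inputs: the edges, and one private random tape per agent, which includes its transition noise.

Changing an input affects a set of agents that grows by at most its neighbors at each step. If this set has size $X$, its next size has second moment at most
$$(1+d)^2X^2+dX\le5d^2X^2.$$
A tape initially affects one agent. Re-drawing an edge changes it with probability at most $2d/N$, and then initially affects two agents. The Efron–Stein inequality gives
$$\mathrm{Var}\,\bar y\le\frac{(1+4dT)(5d^2)^T}{2N}\le\frac{(2d)^{5T}}N\le N^{-1/2}.$$
Let $Y(w)=\mathbb E_w\bar y$. Since $\Psi$ is Lipschitz in $\bar y$, the expected average gap is at least $\Psi(w,Y(w))-O(N^{-1/4})$.

*The output cannot jump between equilibria.* There are finitely many graph sequences, so $Y$ is a polynomial in $w$.

If $Y(1/5)\ge1/4$, then $u\le3/20$ at $w=1/5$, so $\Psi\ge1/480$ there. If $Y(1)\le3/4$, then $u\ge1/4$ at $w=1$, and the same bound holds.

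Otherwise continuity gives $w_1<w_2$ with $Y(w_1)=1/4$ and $Y(w_2)=3/4$. The corresponding values of $u$ satisfy $u_2\ge\frac53u_1$. So one of them is at distance at least $1/25$ from $1/5$, and at that point $\Psi\ge1/600$.

In every case, some $w\in[1/5,1]$ has expected average gap at least $10^{-3}$ for large $N$. ∎
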